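# Bounding the unidentifiable: uniform and instance-optimal recovery from destructive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well can two measurement tools be linked if no specimen is ever measured by both? Loper proved that the true link is asymptotically close to an estimated polytope, assuming a positive link, linearly independent subpopulations and balanced sampling. We give a different estimator which needs none of these assumptions. Its expected distance from the true link is at most $N^{-1/2}$, for every model and every effective sample size $N$. We bound how far it extends beyond the identified set, and show that this is optimal at each individual model, up to a dimensional factor in the sample size and an additive term of order $N^{-1/2}$. For Loper's own estimator, under proportional sampling, we replace positivity of the link by a necessary and sufficient condition. This disproves his conjecture that positivity can simply be dropped.

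---

A sequencing machine uses up the cell that it measures. If a laboratory owns two such machines, it never learns what both would have said about the same cell. Loper [1] observed that something can still be learned when both machines are applied to several subpopulations, provided the link between their outputs is the same in each. The links compatible with the observable distributions form a polytope. He estimated this polytope and proved that the distance from the true link to his estimate tends to zero in probability.

That theorem leaves three questions open:

- **Are its hypotheses needed?** They exclude any link with a zero entry, although a good correspondence between two clusterings should consist mostly of zeros. Loper conjectured that this restriction is unnecessary.
- **How many specimens are enough?** The theorem gives no rate, and the sample size it requires may depend on the unknown model.
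- **Is the estimate larger than it has to be?** Any set can be brought near the truth by enlarging it, so closeness must be weighed against size.

We address all three. The main idea is to keep the links at which an exponentiated measure of misfit has a small *slope*, instead of those at which it has a small *value*.

There is a large literature on estimating identified sets. Chernozhukov, Hong and Tamer [2] use sublevel sets of a criterion. These lose a diverging factor against the root-$n$ rate unless a degeneracy condition holds. Shi and Shum [3] avoid tuning under regularity conditions, and Loper et al. [4] develop the present model further as the Markov link method. It is classical that perturbing a linear system can move its solution set discontinuously [5]. For the value of an estimated linear program, Budanova and Mbakop [6] obtain confidence intervals of root-$n$ length without constraint qualifications.

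The nearest result to ours is due to Voronin [7]. He estimates the value of a general linear program at the root-$n$ rate at each fixed model, with an error on the unsafe side that is uniformly of order $w_n/\sqrt n$, where $w_n\to\infty$. In our more specific setting, we remove the diverging factor, treat the whole set at once, give finite-sample bounds, and prove optimality model by model.

Several of our ingredients are borrowed. Points of small slope come from Ekeland's variational principle [8]. Bounding a loss by a statistic with mean at most one follows Grünwald [9]. Square-root-logarithmic prices of the kind found below are familiar from adaptive estimation [10] and from exponential potentials in online learning [11].

## 1 Mathematical formulation

We use the model of [1].

- Subpopulations, first measurements and second measurements take values in finite sets $\Omega_\ell,\Omega_X,\Omega_Y$, with $|\Omega_Y|\ge2$.
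- A transition matrix has nonnegative entries and rows summing to one. Let $T$ be the set of $\Omega_X\times\Omega_Y$ transition matrices.
- The unknowns are an $\Omega_\ell\times\Omega_X$ transition matrix $p^*$ and a link $q^*\in T$. Put $h^*=p^*q^*$.
- For each $\ell$ we observe $N_{X,\ell}\ge1$ draws from the row $p^*_\ell$ and $N_{Y,\ell}\ge1$ draws from the row $h^*_\ell$, all independent. The empirical transition matrices are $\hat p$ and $\hat h$.

Define effective sample sizes and a dimension by

$$N_\ell=\Big(\frac1{N_{X,\ell}}+\frac1{N_{Y,\ell}}\Big)^{-1},\qquad N=\min_\ell N_\ell,\qquad k=|\Omega_\ell|\,(|\Omega_X|+|\Omega_Y|-2).$$

Thus $N$ is at least half the smallest sample size. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $D(\cdot\|\cdot)$ for the KL divergence. Let $d(q,S)=\inf_{q'\in S}|q-q'|_\infty$.

Even unlimited data reveal only the identified set

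$$\Theta^*=\{q\in T:\ p^*q=h^*\}.$$

An estimator assigns a nonempty set $S\subseteq T$ to every possible dataset. It can err in two ways, which we call its miss and its excess:

$$\operatorname{miss}(S)=\sup_{q\in\Theta^*}d(q,S),\qquad \operatorname{exc}(S)=\sup_{q\in S}d(q,\Theta^*).$$

The larger of these is the Hausdorff distance $d_H(S,\Theta^*)$. The loss in Loper's theorem is $d(q^*,S)$, which is at most the miss. We call an estimator **$\delta$-safe** if $\mathbb E\,d(q^*,S)\le\delta$ for every model $(p^*,q^*)$.

Finally, let $H$ be the smallest constant such that

$$d(q,\Theta^*)\le H\,|p^*q-h^*|\qquad\text{for all }q\in T. \tag{1}$$

Hoffman's theorem [12] says that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the norm of the violations. So $H$ is finite for every model. It is positive because $\Theta^*\ne T$. Our estimator does not use $H$.

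## 2 Algorithm

For transition matrices $p,h$, let

$$\mathcal L(p,h)=\sum_\ell\Big[N_{X,\ell}D(\hat p_\ell\|p_\ell)+N_{Y,\ell}D(\hat h_\ell\|h_\ell)\Big].$$

We measure the misfit of a link by either of two criteria, with square roots taken entrywise:

- the profile likelihood criterion $G_{\rm lik}(q)=\min_p\mathcal L(p,pq)$;
- the convex criterion $G_{\rm cvx}(q)=\sum_\ell N_\ell\,\big|\sqrt{\hat h_\ell}-\sqrt{\hat p_\ell q}\,\big|^2$.

Let $G$ be one of these and choose a tolerance $\delta>0$. Define

$$w(q)=\delta\,2^{-k}e^{G(q)/2},\qquad \tilde\Theta=\big\{q\in T:\ w(q)\le w(q')+|q-q'|_\infty\ \text{ for all }q'\in T\big\}.$$

A link is discarded only if moving to another link lowers $w$ by more than the distance moved. Appendix A explains how to probe this set by convex optimization.

**Theorem 1.** *For either criterion, every $\delta>0$, all sample sizes and every model $(p^*,q^*)$,*

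$$\mathbb E\operatorname{miss}(\tilde\Theta)\le\delta,\qquad \mathbb E\operatorname{exc}(\tilde\Theta)\le\frac{10H}{\sqrt N}\sqrt{k+\log\Big(1+\frac{H}{\delta\sqrt N}\Big)}.$$

*In particular, the choice $\delta=N^{-1/2}$ gives*

$$\sup_{p^*,q^*}\ \mathbb E\inf_{q\in\tilde\Theta}|q^*-q|_\infty\le\frac1{\sqrt N},\qquad \mathbb E\,d_H(\tilde\Theta,\Theta^*)\le\frac{1+10H\sqrt{k+\log(1+H)}}{\sqrt N}.$$

*Proof.* See Appendix B.1. □

So the conclusion of Loper's theorem holds for $\tilde\Theta$ whenever all sample sizes grow, with no positivity, rank or balance assumption. The bound on his loss depends on neither the model nor the sizes of the alphabets.

The excess does depend on the model. The next result shows that no safe estimator does much better at any model, even if it was designed with that model in mind.

**Theorem 2.** *Fix any model $(p^*,q^*)$ and any $\delta$-safe estimator $S$. Let $R=\mathbb E\operatorname{exc}(S)$ at this model.*

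*(a) Suppose $S$ is based on at most $N_{X,\ell}/(8k)$ and $N_{Y,\ell}/(8k)$ draws for each $\ell$. Then, with the criterion $G_{\rm lik}$,*

$$\mathbb E\operatorname{exc}(\tilde\Theta)\le12R+151\,\delta.$$

*(b) Suppose $S$ has the same sample sizes as $\tilde\Theta$, and let $\Lambda=1+\max_\ell N_{Y,\ell}/N_{X,\ell}$. Then, with either criterion and an absolute constant $C$,*

$$\mathbb E\operatorname{exc}(\tilde\Theta)\le C\Lambda\,(k+\log\Lambda)\,(R+\delta).$$

*Proof.* See Appendix B.2. □

The logarithm in Theorem 1 is also necessary.

**Theorem 3.** *Let $H\ge1$, $N\in\mathbb N$ and $\delta>0$. Suppose $\xi=H/(\delta\sqrt N)$ satisfies $\xi\ge200$ and $H^2\log\xi\le N$. There is a model with $|\Omega_\ell|=|\Omega_X|=|\Omega_Y|=2$ and constant $H$ at which, when all sample sizes equal $2N$, every $\delta$-safe estimator has*

$$\mathbb E\operatorname{exc}(S)\ge\frac{H}{32\sqrt N}\sqrt{\log\xi}.$$

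*Proof.* See Appendix B.2. □

In this range Theorem 1 is therefore sharp jointly in $H$, $N$ and $\delta$. In particular, an estimator with $\delta=o(N^{-1/2})$ cannot have excess $O(N^{-1/2})$ at every model.

We now return to the original estimator. For fixed $\kappa>0$, it can be written as

$$F(q)=\sum_\ell N_{Y,\ell}D(\hat h_\ell\|\hat p_\ell q),\qquad \hat q=\arg\min_{q\in T}\Big[F(q)-\kappa\sum_{xy}\log q_{xy}\Big],\qquad \hat\Theta=\{q\in T:\hat pq=\hat p\hat q\}.$$

Call an entry $(x,y)$ *free* if $q_{xy}>0$ for some $q\in\Theta^*$. We need two linear spaces:

- $V$ consists of the $\Omega_X\times\Omega_Y$ matrices with zero row sums that vanish outside the free entries.
- $\mathcal D$ consists of the $\Omega_\ell\times\Omega_X$ matrices with zero row sums that vanish wherever $p^*$ does.

The relevant condition is

$$\Delta(q-q^*)\in p^*V\qquad\text{for all }\Delta\in\mathcal D,\ q\in\Theta^*. \tag{2}$$

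It says that the error caused by perturbing $p^*$, as we move within $\Theta^*$, can be repaired to first order using only free entries.

**Theorem 4.** *Suppose the rows of $p^*$ are linearly independent and all entries of $h^*$ are positive. Let $n\to\infty$ with $N_{Y,\ell}/n\to\beta_\ell\in(0,\infty)$ for each $\ell$.*

*(a) Suppose each $N_{X,\ell}/n$ has a limit in $(0,\infty)$. Then $d(q^*,\hat\Theta)\to0$ in probability if and only if (2) holds. When it holds, $d_H(\hat\Theta,\Theta^*)=O_P(n^{-1/2})$.*

*(b) Suppose each $N_{X,\ell}/n\to\infty$. Then $d_H(\hat\Theta,\Theta^*)=O_P(n^{-1/2})$, whether or not (2) holds.*

*Proof.* See Appendix B.3. □

Condition (2) holds if $\Theta^*$ is a single point. It also holds if $\Theta^*$ contains a positive link, since the rank assumption then makes $p^*V$ the space of all matrices with zero row sums. It can fail, as we now show.

## 3 A worked example

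Take

$$p^*=\begin{pmatrix}1/4&1/4&1/2\\1/3&1/3&1/3\end{pmatrix},\qquad q^*=\begin{pmatrix}1/2&1/2\\1/2&1/2\\0&1\end{pmatrix},\qquad h^*=\begin{pmatrix}1/4&3/4\\1/3&2/3\end{pmatrix},$$

with all sample sizes equal to $n$. Every hypothesis of Loper's theorem holds, except that one entry of $q^*$ is zero.

The equations $p^*q=h^*$ read $q_{11}+q_{21}+2q_{31}=1$ and $q_{11}+q_{21}+q_{31}=1$. So $\Theta^*$ consists of the links with first column $(\lambda,1-\lambda,0)^\top$, for $\lambda\in[0,1]$. Every matrix in $V$ has a zero third row. Hence the first column of any matrix in $p^*V$ is a multiple of $(1/4,1/3)^\top$.

Now let $\Delta$ have rows $(1,-1,0)$ and $(0,0,0)$, and take the link $q$ with $\lambda=1$. The first column of $\Delta(q-q^*)$ is $(1,0)^\top$, so (2) fails. By Theorem 4, $d(q^*,\hat\Theta)$ does not tend to zero in probability, for any fixed $\kappa>0$. **Positivity therefore cannot be deleted from the theorem of [1].**

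On the same data, the estimator $\tilde\Theta$ with $\delta=N^{-1/2}$ has $\mathbb E\,d(q^*,\tilde\Theta)\le\sqrt{2/n}$. It recovers the whole segment $\Theta^*$ at the rate $n^{-1/2}$.

## 4 Conclusions

An experimenter can choose in advance how close the reported set should come, on average, to the true link. No knowledge of zeros, ranks or conditioning is needed. These features affect only the size of the reported set, and Theorem 2 shows that they affect every safe method in a comparable way.

Some questions remain. We do not claim that the dependence on $k$ is the best possible. Theorem 2(a) uses a criterion that need not be convex, while the convex criterion pays for the ratio $\Lambda$ in our bound. Theorem 4 does not characterize the original estimator when $h^*$ has zeros, when $p^*$ is rank deficient, or when the first dataset is much smaller than the second. Theorems 1 and 2 do cover those cases.

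## A Extremal probes

The set $\tilde\Theta$ need not be convex. Since $\Theta^*$ is convex, passing to the convex hull increases neither the miss nor the excess.

Often we only want the range of one entry of the link. More generally, we may want $U(c)=\max_{q\in\Theta^*}\langle c,q\rangle$ for a matrix $c$ with $\sum_{xy}|c_{xy}|\le1$. To estimate it, compute

$$q_c\in\arg\max_{q\in T}\big[\langle c,q\rangle-w(q)\big]$$

and report $\tilde U(c)=\langle c,q_c\rangle$. For probability vectors $a,b$, the quantity $|\sqrt a-\sqrt b|^2=2-2\sum_y\sqrt{a_yb_y}$ is convex in $b$. So with the criterion $G_{\rm cvx}$, the function $w$ is convex and each probe is a single convex program.

For every $q'\in T$ we have

$$w(q_c)\le w(q')+\langle c,q_c-q'\rangle\le w(q')+|q_c-q'|_\infty.$$

Hence $q_c\in\tilde\Theta$. Taking $q'$ to attain $U(c)$ in the first inequality, and using $w\ge0$, we obtain

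$$-\sup_{q\in\Theta^*}w(q)\ \le\ \tilde U(c)-U(c)\ \le\ \operatorname{exc}(\tilde\Theta)$$

for all such $c$ simultaneously. By (3) and (4) below, $\mathbb E\sup_c\,(U(c)-\tilde U(c))_+\le\delta$ in every model. Theorem 1 controls the error on the other side.

## B Proof of the theorems

Besides Pinsker's inequality, we use the following facts about probability vectors $a,b$ and transition matrices $q$.

- $|\sqrt a-\sqrt b|^2\le D(a\|b)\le\sum_y(a_y-b_y)^2/b_y$, and $|a-b|\le2|\sqrt a-\sqrt b|$.
- Data processing: $|\sqrt{aq}-\sqrt{bq}|\le|\sqrt a-\sqrt b|$ and $D(aq\|bq)\le D(a\|b)$.
- Agrawal [13, Theorem I.3]: if $\hat a$ is the empirical distribution of $m$ independent draws from a distribution $a$ on $j$ letters, then $\mathbb E\,e^{tmD(\hat a\|a)}\le(1-t)^{-(j-1)}$ for $0\le t<1$.

Put $Z=\mathcal L(p^*,h^*)$ and $B=Z+k\log2$. By independence, $\mathbb Ee^{tZ}\le(1-t)^{-k}$. Taking $t=1/2$, and separately letting $t\downarrow0$ in Jensen's inequality, gives

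$$\mathbb Ee^{Z/2}\le2^k,\qquad\mathbb EZ\le k,\qquad\mathbb EB\le1.7k. \tag{3}$$

We also define

$$\rho_{p,h}(q)^2=\sum_\ell N_\ell\big|\sqrt{h_\ell}-\sqrt{p_\ell q}\big|^2,\qquad\rho=\rho_{p^*,h^*}.$$

Note that $G_{\rm cvx}=\rho_{\hat p,\hat h}^2$.

### B.1 The upper bounds

*Proof of Theorem 1.* Lemma 2 shows that $G_{\rm cvx}\le G_{\rm lik}$. For $q\in\Theta^*$, the choice $p=p^*$ shows that $G_{\rm lik}(q)\le Z$. So for either criterion,

$$\sup_{q\in\Theta^*}w(q)\le\delta\,2^{-k}e^{Z/2}. \tag{4}$$

By Lemma 1, the left side is at least $\operatorname{miss}(\tilde\Theta)$. Taking expectations and using (3) proves the first bound.

Now take $q\in\tilde\Theta$ and let $r=d(q,\Theta^*)$. Apply the definition of $\tilde\Theta$ with $q'$ a nearest point of $\Theta^*$. By (4),

$$e^{G(q)/2}\le e^{Z/2}+2^k\,r/\delta. \tag{5}$$

The right side is at most $2^ke^{Z/2}(1+r/\delta)$, so $G(q)\le Z+2k\log2+2\log(1+r/\delta)$. Lemma 2 gives $\rho(q)^2\le2G(q)+2Z$, and therefore

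$$\rho(q)^2\le4\big(B+\log(1+r/\delta)\big). \tag{6}$$

Let $s=H/\sqrt N$ and $u=r/s$. By (1), $r\le H|p^*q-h^*|\le2s\rho(q)$. Since $1+su/\delta\le(1+s/\delta)(1+u)$, it follows that

$$u^2\le16\big(B+\log(1+s/\delta)+\log(1+u)\big).$$

The tangent line to $\log(1+u)$ at $u=3$ gives $16\log(1+u)\le11+4u\le19+u^2/2$. Hence

$$u^2\le32B+32\log(1+s/\delta)+38.$$

This bound does not depend on $q$. By (3), its expectation is at most $100\,(k+\log(1+s/\delta))$. Taking the supremum over $q\in\tilde\Theta$ and applying Jensen's inequality proves the second bound. □

**Lemma 1** (Ekeland's principle on a compact set). *The set $\tilde\Theta$ is nonempty, and $d(q_0,\tilde\Theta)\le w(q_0)$ for every $q_0\in T$.*

*Proof.* The criterion $G_{\rm cvx}$ is continuous. The criterion $G_{\rm lik}$ is lower semicontinuous, being the minimum over a compact set of a jointly lower semicontinuous function. Both are finite at the link with uniform rows.

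Thus $w(q)+|q-q_0|_\infty$ attains a finite minimum at some $q_1\in T$. For every $q'\in T$,

$$w(q_1)\le w(q')+|q'-q_0|_\infty-|q_1-q_0|_\infty\le w(q')+|q'-q_1|_\infty.$$

So $q_1\in\tilde\Theta$. Comparing with $q_0$ gives $|q_1-q_0|_\infty\le w(q_0)-w(q_1)\le w(q_0)$. □

**Lemma 2.** *For all transition matrices $p,h,q$, we have $\big|\rho_{p,h}(q)-\sqrt{G_{\rm cvx}(q)}\big|\le\sqrt{\mathcal L(p,h)}$. Consequently $G_{\rm cvx}\le G_{\rm lik}$, and $\rho\le\sqrt G+\sqrt Z$ for either criterion.*

*Proof.* Let $a_\ell=|\sqrt{\hat p_\ell}-\sqrt{p_\ell}|$ and $b_\ell=|\sqrt{\hat h_\ell}-\sqrt{h_\ell}|$. By the triangle inequality and data processing, the square of the left side is at most $\sum_\ell N_\ell(a_\ell+b_\ell)^2$. By Cauchy–Schwarz,

$$\sum_\ell N_\ell(a_\ell+b_\ell)^2\le\sum_\ell\big(N_{X,\ell}a_\ell^2+N_{Y,\ell}b_\ell^2\big)\le\mathcal L(p,h).$$

For the first consequence, take $h=pq$, so that $\rho_{p,h}(q)=0$, and minimize over $p$. For the second, take $(p,h)=(p^*,h^*)$. □

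### B.2 Optimality

The proofs in this part rest on Lemma 3, stated at its end. We write $P_{p,h}$ for the law of the data used by $S$ when its draws come from the rows of $p$ and $h$.

*Proof of Theorem 2(a).* Fix a realization of the data used by $\tilde\Theta$. Take $q\in\tilde\Theta$, let $r=d(q,\Theta^*)$, and let $p$ attain the minimum defining $G(q)=G_{\rm lik}(q)$.

Set $M=P_{\hat p,\hat h}$. The KL divergence is additive over independent draws, and the sample sizes of $S$ are smaller by a factor of at least $8k$. Thus

$$D(M\|P_{p^*,h^*})\le\frac Z{8k},\qquad D(M\|P_{p,pq})\le\frac{G(q)}{8k}.$$

Let $W=e^{Z/(4k)}$. By Lemma 3, either $r\le8RW$ or $r\le8\delta e^{G(q)/(4k)}$.

In the second case put $u=r/\delta$. Raise (5) to the power $1/(2k)\le1/2$ and use subadditivity of this power. If $u\ge1$, we find

$$u\le8\big(W+\sqrt2\,u^{1/(2k)}\big)\le8W+8\sqrt{2u}\le8W+u/2+64.$$

So $u\le16W+128$, which is also true if $u<1$. Combining the two cases gives

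$$\operatorname{exc}(\tilde\Theta)\le8RW+(16W+128)\,\delta.$$

By (3) and Jensen's inequality, $\mathbb EW\le\sqrt2$. The claim follows. □

*Proof of Theorem 2(b).* Again fix the data and $q\in\tilde\Theta$. Let $q_0$ be a nearest point of $\Theta^*$, at distance $r$. Define

$$b=B+\log(32\Lambda)\ge1,\qquad t=\frac1{32\Lambda b},\qquad q_t=(1-t)q_0+tq.$$

The triangle inequality gives $d(q_t,\Theta^*)=tr$.

Since $t\le1/2$, any probability vectors $a,a'$ satisfy $(1-t)a+ta'\ge t(a+a')$ entrywise. Therefore

$$D\big(a\,\|\,(1-t)a+ta'\big)\le t\sum_y\frac{(a_y-a'_y)^2}{a_y+a'_y}\le2t\,|\sqrt a-\sqrt{a'}|^2.$$

Let $K=D(P_{p^*,h^*}\|P_{p^*,p^*q_t})$. Because $N_{Y,\ell}\le\Lambda N_\ell$, the last display gives $K\le2t\Lambda\rho(q)^2$.

Put $v=tr/\delta$, so that $1+r/\delta\le(1+v)/t$. By (6),

$$2K\le\frac{B+\log(1+r/\delta)}{2b}\le\frac{b+\log b+\log(1+v)}{2b}\le1+\tfrac12\log(1+v).$$

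Apply Lemma 3 to the model $(p^*,q_t)$ with $M=P_{p^*,h^*}$. It shows that either $tr\le8R$ or $v\le8e\sqrt{1+v}$. The latter forces $v\le474$. Hence

$$\operatorname{exc}(\tilde\Theta)\le32\Lambda b\,(8R+474\,\delta).$$

Finally, $\mathbb Eb\le1.7k+\log(32\Lambda)\le6(k+\log\Lambda)$. □

*Proof of Theorem 3.* Let every entry of $q^*$ be $1/2$, and let

$$p^*=\frac12\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix},\qquad a=(4H^2-1)^{-1/2}\le\frac1{\sqrt3\,H}.$$

Then $\Theta^*=\{q^*\}$. Write the first column of a link $q$ as $(\frac12+\sigma+\tau,\ \frac12+\sigma-\tau)^\top$. We have

$$|q-q^*|_\infty=|\sigma|+|\tau|,\qquad|p^*q-h^*|=2\sqrt{\sigma^2+a^2\tau^2}.$$

By Cauchy–Schwarz, the largest ratio of these two quantities is $\frac12\sqrt{1+a^{-2}}=H$, as required.

Now take $\sigma=0$ and $\tau=r$, where $r=\frac14H\sqrt{(\log\xi)/N}\le\frac14$. There are $4N$ draws of $Y$, and $4a^2r^2\le1/12$. Therefore

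$$D(P_{p^*,h^*}\|P_{p^*,p^*q})=-2N\log(1-4a^2r^2)\le9Na^2r^2\le\tfrac14\log\xi.$$

Lemma 3 with $M=P_{p^*,h^*}$ gives $r\le8\max\{\mathbb E\operatorname{exc}(S),\ \delta\sqrt\xi\}$. Since $\xi\ge200$, we have $\xi\log\xi>1024$, and so $r=\frac14\delta\xi\sqrt{\log\xi}>8\delta\sqrt\xi$. It follows that $\mathbb E\operatorname{exc}(S)\ge r/8$. □

**Lemma 3.** *Let $S$ be $\delta$-safe, with expected excess $R$ at $(p^*,q^*)$. Take any model $(p,q)$, and write $P=P_{p^*,h^*}$ and $Q=P_{p,pq}$. For any law $M$ on the data of $S$ for which the divergences below are finite,*

$$d(q,\Theta^*)\le8\max\big\{R\,e^{2D(M\|P)},\ \delta\,e^{2D(M\|Q)}\big\}.$$

*Proof.* We may assume that $r=d(q,\Theta^*)>0$. Let $A$ be the event $\operatorname{exc}(S)>r/2$, where the excess is always measured from $\Theta^*$. Markov's inequality gives $P(A)\le2R/r$. On $A^c$ we have $d(q,S)\ge r/2$, so safety at the model $(p,q)$ gives $Q(A^c)\le2\delta/r$.

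Suppose $M(A)\ge1/2$. Apply data processing to the indicator of $A$, and recall that binary entropy is at most $\log2$. This gives

$$D(M\|P)\ge\tfrac12\log\frac1{P(A)}-\log2.$$

Thus $P(A)\ge\frac14e^{-2D(M\|P)}$, and $r\le8Re^{2D(M\|P)}$. Otherwise $M(A^c)\ge1/2$, and the same argument with $A^c$ and $Q$ gives $r\le8\delta e^{2D(M\|Q)}$. □

### B.3 The original estimator

*Proof of Theorem 4.* In both sampling regimes, $\hat p-p^*$ and $\hat h-h^*$ are $O_P(n^{-1/2})$. Also $\hat p-p^*\in\mathcal D$ almost surely.

**Two properties of $\hat q$.** The entries of $\hat q$ are positive, so stationarity gives

$$\langle\nabla F(\hat q),q-\hat q\rangle=\kappa\sum_{xy}\Big(\frac{q_{xy}}{\hat q_{xy}}-1\Big)\qquad\text{for all }q\in T. \tag{7}$$

The function $F$ is convex, and it is constant on $\hat\Theta$. Hence

$$F(q')\le F(q)+\kappa|\Omega_X||\Omega_Y|\qquad\text{for all }q'\in\hat\Theta,\ q\in T. \tag{8}$$

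Since $h^*$ is positive, $F(q^*)=O_P(1)$. By (8) and Pinsker's inequality, $\hat p\hat q-\hat h=O_P(n^{-1/2})$. It follows that $p^*q'-h^*=O_P(n^{-1/2})$ uniformly over $q'\in\hat\Theta$. By (1),

$$\operatorname{exc}(\hat\Theta)=O_P(n^{-1/2}). \tag{9}$$

The rows of $\hat p(q-\hat q)$ sum to zero, so the left side of (7) equals

$$\sum_{\ell,y}N_{Y,\ell}\Big(1-\frac{\hat h_{\ell y}}{(\hat p\hat q)_{\ell y}}\Big)\big(\hat p(q-\hat q)\big)_{\ell y}=O_P(\sqrt n).$$

Taking $q$ with uniform rows in (7), we conclude that

$$\max_{xy}1/\hat q_{xy}=O_P(\sqrt n). \tag{10}$$

**Sufficiency in (a), and part (b).** By (9), only the miss remains to be bounded. Let $q_0\in\Theta^*$ be nearest to $\hat q$. For $q\in\Theta^*$ put $v=q-q_0$, so that $v\in V$ and $p^*v=0$. All estimates in this step are uniform over $q\in\Theta^*$.

We first choose $v_1\in V$ such that

$$v_1=O_P(n^{-1/2}),\qquad\hat p(v-v_1)=o_P(n^{-1/2}).$$

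- In case (b), $v_1=0$ works, because $\hat pv=(\hat p-p^*)v$.
- In case (a), condition (2) gives $\hat pv=(\hat p-p^*)v\in p^*V$. A fixed linear right inverse of $p^*:V\to p^*V$ yields $v_1=O_P(n^{-1/2})$ with $p^*v_1=\hat pv$. Then $\hat p(v-v_1)=(p^*-\hat p)v_1=O_P(n^{-1})$.

We remove the remaining error with a right inverse, as in [1]. With probability tending to one, $\hat p^\dagger=\hat p^\top(\hat p\hat p^\top)^{-1}$ exists and is bounded. Define

$$v_2=\hat p^\dagger\hat p(v-v_1)=o_P(n^{-1/2}),\qquad q'=\hat q+v-v_1-v_2.$$

This matrix has the following properties.

- Its rows sum to one, and $\hat pq'=\hat p\hat q$.
- We have $q'-q=(\hat q-q_0)-v_1-v_2$. So $|q'-q|_\infty\le\epsilon_n$ for some $\epsilon_n=O_P(n^{-1/2})$ that does not depend on $q$.
- At entries that are not free, $q'$ agrees with $\hat q-v_2$. By (10), with probability tending to one these entries are positive for every $q$.

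On that event, $q'\in\hat\Theta$ whenever all free entries of $q$ are at least $\epsilon_n$.

By convexity, some fixed $\bar q\in\Theta^*$ has all its free entries at least some $c>0$. When $\epsilon_n\le c$, any $q\in\Theta^*$ is within $\epsilon_n/c$ of $(1-\epsilon_n/c)q+(\epsilon_n/c)\bar q$. This point lies in $\Theta^*$, and its free entries are at least $\epsilon_n$. Hence $\operatorname{miss}(\hat\Theta)\le(1+1/c)\epsilon_n$ with probability tending to one.

**Necessity in (a).** Suppose $d(q^*,\hat\Theta)\to0$ in probability. Let $\mathcal H$ be the space of $\Omega_\ell\times\Omega_Y$ matrices with zero row sums, equipped with the inner product

$$\langle a,b\rangle_*=\sum_{\ell,y}\beta_\ell\,a_{\ell y}b_{\ell y}/h^*_{\ell y}.$$

The set $\mathcal C=\{\lambda p^*(q-q^*):\lambda\ge0,\ q\in T\}\subseteq\mathcal H$ is a finitely generated convex cone, and so is closed. Its polar is $\mathcal C^\circ=\{z\in\mathcal H:\langle z,b\rangle_*\le0\text{ for all }b\in\mathcal C\}$. Fix $\Delta\in\mathcal D$, $z\in\mathcal C^\circ$ and $q\in\Theta^*$.

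By the multinomial central limit theorem, $\sqrt n(\hat p-p^*,\hat h-h^*)$ converges to a Gaussian whose support is all of $\mathcal D\times\mathcal H$. For each integer $j\ge1$, it therefore lies within distance one of $j(\Delta,\Delta q^*+z)$ with probability bounded away from zero as $n\to\infty$. Meanwhile, $d(q^*,\hat\Theta)<1/j$ with probability tending to one. So we may choose some $n_j\ge j^4$, and a dataset with $n=n_j$, for which both events occur.

Put $t_j=j/\sqrt{n_j}\to0$. Along this deterministic sequence of datasets,

$$\hat p=p^*+t_j\Delta+o(t_j),\qquad\hat h=h^*+t_j(\Delta q^*+z)+o(t_j),$$

and there are points $q_j\in\hat\Theta$ with $q_j\to q^*$.

Suppose that links $q'_j$ make $a_j=(\hat h-\hat pq'_j)/t_j$ bounded. Since $n_jt_j^2=j^2$ and $h^*$ is positive, Taylor expansion of the KL divergence gives

$$F(q'_j)/j^2=\tfrac12\|a_j\|_*^2+o(1). \tag{11}$$

We apply this twice.

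- For $q'_j=q$, we have $a_j\to z-\Delta(q-q^*)$. In particular, $F(q)=O(j^2)$.
- For $q'_j=q_j$, inequality (8) gives $F(q_j)=O(j^2)$, so $a_j$ is bounded by Pinsker's inequality. Moreover $a_j=z-b_j+o(1)$, where $b_j=p^*(q_j-q^*)/t_j\in\mathcal C$. Because $z\in\mathcal C^\circ$, we have $\|z-b_j\|_*\ge\|z\|_*$.

Dividing (8) by $j^2$ and using (11), we obtain

$$\|z\|_*^2\le\|z-\Delta(q-q^*)\|_*^2.$$

This holds for every $\Delta\in\mathcal D$. Replacing $\Delta$ by small positive and negative multiples of itself shows that $\langle z,\Delta(q-q^*)\rangle_*=0$. Since $z\in\mathcal C^\circ$ was arbitrary, both $b=\Delta(q-q^*)$ and $-b$ lie in $\mathcal C^{\circ\circ}=\mathcal C$.

It remains to show that $b\in p^*V$, and we may assume $b\ne0$. Write

$$b=\lambda_+p^*(q_+-q^*)=-\lambda_-p^*(q_--q^*),\qquad\lambda_\pm>0,\quad q_\pm\in T.$$

Then $(\lambda_+q_++\lambda_-q_-)/(\lambda_++\lambda_-)$ belongs to $\Theta^*$. By nonnegativity, $q_+$ vanishes at every entry that is not free. So $q_+-q^*\in V$ and $b\in p^*V$, which is condition (2). □
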